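# Eliminating Polymorphism from DHOL with Unique Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polymorphic problems usually reach monomorphic provers for higher-order logic (HOL) through finitely many type instances, which is incomplete. We show that shallow polymorphism can be eliminated without loss, even in the presence of dependent types, provided that source and target both have unique choice or both have choice. We give a sound and complete translation from polymorphic dependently typed HOL into finite monomorphic HOL theories. It has linear size and lengthens proofs only polynomially. With linking axioms of polynomial size, monomorphic conjectures need no translation at all. The proof rests on a finite axiomatizability theorem: every recursively enumerable HOL theory over a finite signature has a conservative extension given by one sentence with one new base type. The new base type cannot be avoided.

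## 1 Introduction

**Setting.** Dependently typed higher-order logic (DHOL) [2] is designed to be automated by translation to HOL. Ranalter, Kaliszyk and Rabe [1] add shallow polymorphism and call the result PDHOL. Their translation removes the dependent types but keeps the type variables, so it needs a prover for polymorphic HOL (PHOL).

Many provers are monomorphic. The usual way to reach them is to replace each polymorphic axiom by finitely many instances [5–7], which is sound but incomplete. First-order logic has complete encodings that turn type variables into term variables [3,4]. These can be applied to a first-order encoding of HOL, but then the functions and formulas of the problem are no longer those of the prover.

If the prover is to keep its own functions and formulas, the obvious attempt is a type of codes closed under all type formers. That is unsound, because HOL can apply induction to statements about all codes and the source logic cannot (Section 6). So it is not clear that a polymorphic theory has any finite monomorphic counterpart with the same theorems.

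**Outline and Contribution.** We prove that it always has one. Throughout, both logics have unique choice or both have choice. Sections 2 and 3 fix the syntax and the inference system.

Section 4 gives the translation and the main result (Theorem 4). Every well-formed PDHOL theory has a compositional translation into a finite monomorphic HOL theory that preserves and reflects provability. Any finite set of closed inhabited types, and of closed terms whose types are simple types over them, can be kept as native HOL symbols. The translation then proves exactly the same sentences about these symbols as the source does. Dependent type variables and arbitrary polymorphic axioms are allowed. To our knowledge, the result is new already for PHOL.

The translation admits types only up to a height given by a *clock*. A single sentence, independent of the problem, implies that the clock exceeds each fixed number and has no other effect. Section 5 generalizes this sentence to arbitrary recursively enumerable theories. In particular, we obtain a finite HOL set theory with full separation that is conservative over ZFC. Section 6 shows that the main features of the construction are necessary. The longer proofs are in the appendices.

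## 2 Syntax

We use PDHOL with dependent type variables, as in [1]:

$$
\begin{array}{lcll}
T&::=& .\mid T,\,a:\Pi\Delta.\,\mathsf{type}\mid T,\,c:\Pi\Delta.\,A\mid T,\,\rhd\,\Pi\Delta.\,\Phi&\text{theories}\\
\Gamma&::=&\circ\mid\Gamma,\,\alpha:\Pi\Xi.\,\mathsf{type}\mid\Gamma,\,x:A\mid\Gamma,\,\rhd\Phi&\text{contexts}\\
\gamma,\delta&::=&\bullet\mid\gamma,\,\lambda\Xi.\,A\mid\gamma,\,t\mid\gamma,\,\checkmark&\text{substitutions}\\
A,B&::=&a\,\delta\mid\alpha\,\vec t\mid\Pi x{:}A.\,B\mid o&\text{types}\\
t,u,\Phi&::=&c\,\delta\mid x\mid\lambda x{:}A.\,t\mid t\,u\mid t\Rightarrow u\mid t=_Au&\text{terms}
\end{array}
$$

Here $\rhd$ marks axioms and assumptions. A parameter list $\Delta$ is a context without assumptions, and a *telescope* $\Xi$ is a context of term variables only. The other connectives and the quantifiers are defined as usual. PDHOL types may be empty. The subtype definitions of [1] elaborate into this grammar.

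HOL is the fragment without parameters and type variables, with all types nonempty. PHOL theories are the theories without term dependencies that contain the axiom $\Pi\alpha.\,\exists x{:}\alpha.\,\top$.

**Shapes.** We regard $o$ and $\Pi$ as type symbols. The first has no parameters. For the second we read $\Pi x{:}A.B$ as $\mathsf{pi}\;A\;(\lambda x{:}A.B)$, with parameters
$$\Delta_{\mathsf{pi}}=\alpha:\mathsf{type},\ \beta:\Pi x{:}\alpha.\,\mathsf{type}.$$
Every type without type variables is then of the form $a\,\delta$. Its *shape* is the tree $a(s_1,\dots,s_k)$, where the $s_l$ are the shapes of the bodies of the type components of $\delta$. Its *height* is the height of this tree, with leaves of height 1. Over a given theory there are finitely many shapes of each height.

**Views.** Let $\Sigma$ be a finite HOL signature, possibly empty. A *view* $\nu$ of $\Sigma$ in $T$ maps each base type $a$ to a closed type $\nu a$ that is provably inhabited, and each constant $c:A$ to a closed term $\nu c:\nu A$. It extends homomorphically to all expressions over $\Sigma$.

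*Example 1.* Let $T$ declare natural numbers, $\mathsf{vec}:\Pi\alpha{:}\mathsf{type},n{:}\mathsf{nat}.\,\mathsf{type}$ and $\mathsf{nil}:\Pi\alpha.\,\mathsf{vec}\,\alpha\,0$. All types $\mathsf{vec}\,\mathsf{nat}\,t$ have the shape $\mathsf{vec}(\mathsf{nat})$, of height 2. A view might keep the natural numbers as they are and add names for $\mathsf{vec}\,\mathsf{nat}\,0$ and $\mathsf{nil}\,\mathsf{nat}$.

## 3 Inference System

The judgments are $\Gamma\vdash A\ \mathsf{type}$, $\Gamma\vdash t:A$, $\Gamma\vdash\delta:\Delta$, $\Gamma\vdash A\equiv B$ and $\Gamma\vdash\Phi$, all relative to a well-formed theory. We summarize the rules of [1,2].

- A substitution is well-formed if each component fits its declaration, once the earlier components are substituted. A component $\lambda\Xi.B$ requires $\Gamma,\Xi\vdash B\ \mathsf{type}$.
- Declarations of the theory are instantiated by well-formed substitutions. Variables and assumptions are looked up in the context.
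- Abstraction, application and equality are typed as usual, and typing respects $\equiv$. In $\Phi\Rightarrow\Psi$, the formula $\Psi$ is checked under the assumption $\Phi$.
- Type equality is generated by congruence alone. Thus $a\,\delta\equiv a'\,\delta'$ holds iff $a=a'$ and $\delta,\delta'$ are componentwise equal. Type components are compared under their binders.
- Equality is a congruence satisfying $\beta$ and $\eta$, and validity respects it. Implication has its introduction and elimination rules. A predicate true of $\top$ and $\bot$ is true of every Boolean.

We use the usual admissible rules freely: weakening, substitution, equality of instances under equal substitutions, extensionality and classical natural deduction. We let each rule list the well-formedness of its constituent expressions among its premises, which does not change derivability. The well-formedness of $T$ is checked once and is not counted as part of a derivation over $T$. Conjectures are closed, since a context can be moved into the theory.

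**Choice.** We add to both HOL and PDHOL all well-formed instances of
$$(\forall x{:}A.\,\exists! y{:}B.\,\Phi)\Rightarrow\exists f{:}(\Pi x{:}A.B).\,\forall x{:}A.\,\Phi[f\,x/y].\tag{C}$$
All results also hold if $\exists!$ is replaced by $\exists$ in both logics. The scheme is not among the rules of [1], but it is a single PDHOL axiom with a dependent type variable. Adding the corresponding description or choice operators to HOL is harmless: a derivation uses finitely many of them, and (C) proves that these exist.

**Models.** A *model* of HOL is a Henkin model that satisfies (C). HOL is sound and complete for these [13]. A model is *standard* if its function domains contain all functions.

We build models from *frames*. A frame is a many-sorted first-order structure, possibly with empty sorts, in which every finite product $X$ of sorts has a *power sort*. This is a sort whose elements correspond bijectively, through a definable membership relation, to the definable subsets of $X$. Definitions may always use parameters.

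An *internal set* is a definable subset of a finite disjoint union of products of sorts, taken modulo a definable equivalence relation. A relation or function between internal sets is *internal* if it is definable. The following lemma is familiar from topos theory [14].

**Lemma 1.** *In a frame, any assignment of nonempty internal sets to base types yields a Henkin model with unique choice whose function domains consist of the internal functions. It satisfies choice if every sort has an internal choice function.*

*Proof.* The graph of an internal function $X\to Y$ pulls back to finitely many definable subsets of products of sorts. It is therefore coded by a tuple of elements of power sorts. Being such a code is first-order definable, and so are application and currying. Hence the internal functions form an internal set, and every term has a value. Unique choice holds by construction. Choice functions pass to finite products, finite unions, subsets and quotients. ∎

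Every model is itself a frame, and by (C) its function domains consist of the internal functions. So it can be expanded by new base types, interpreted by nonempty internal sets, without changing its old domains.

## 4 Translating PDHOL to HOL

**Overview.** The target has four base types: $\mathsf{tm}$ for values, $\mathsf{tp}$ for codes of types, $\mathsf{shp}$ for shapes and $\mathsf{clk}$ for the clock. Type variables become term variables that range over codes.

Two restrictions keep this sound. A family of codes must have constant shape, as every PDHOL family does. A polymorphic declaration applies only to *small* shapes, and the clock determines which shapes are provably small.

**Auxiliary Notations.** The fixed constants are
$$
\begin{array}{lll}
{<}:\mathsf{clk}\to\mathsf{clk}\to o&\mathsf{lv}:\mathsf{clk}\to\mathsf{shp}\to o&\mathsf{shape}:\mathsf{tp}\to\mathsf{shp}\\
\mathsf{wf}:\mathsf{tp}\to o&{\in}:\mathsf{tm}\to\mathsf{tp}\to o&\mathsf{box}:o\to\mathsf{tm}\\
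\mathsf{ap}:\mathsf{tm}\to\mathsf{tm}\to\mathsf{tm}&\mathsf{lam}:\mathsf{tp}\to(\mathsf{tm}\to\mathsf{tm})\to\mathsf{tm}.
\end{array}
$$
We write $*$ for $\mathsf{box}\,\top$ and $\mathsf{small}\,s$ for $\exists i.\,\mathsf{lv}\,i\,s$. The sentence $L_n$ says that $\mathsf{clk}$ has at least $n+1$ elements.

A term variable becomes a variable of type $\mathsf{tm}$. A type variable $\alpha$ with $m$ arguments becomes a variable of the curried type $\mathsf{tm}^m\to\mathsf{tp}$, and $s_\alpha$ abbreviates $\mathsf{shape}\,(\alpha\,{*}\cdots{*})$.

**Formal Definition.** Each symbol $a$ or $c$ gives a constant $\bar a$ or $\bar c$ that takes the translated parameters to $\mathsf{tp}$ or $\mathsf{tm}$, respectively. A type symbol with $k$ type parameters also gives $\hat a:\mathsf{shp}^k\to\mathsf{shp}$. Expressions are translated as follows, where $\lfloor\Phi\rfloor$ abbreviates the formula $\overline\Phi=*$.

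| PDHOL | HOL | PDHOL | HOL |
|---|---|---|---|
| $a\,\delta$ | $\bar a\,\bar\delta$ | $x$ | $x$ |
| $c\,\delta$ | $\bar c\,\bar\delta$ | $\lambda x{:}A.\,t$ | $\mathsf{lam}\,\bar A\,(\lambda x.\,\bar t)$ |
| $\alpha\,t_1\dots t_m$ | $\alpha\,\bar t_1\dots\bar t_m$ | $t\,u$ | $\mathsf{ap}\,\bar t\,\bar u$ |
| $\lambda\vec x{:}\vec A.\,B$ | $\lambda\vec x.\,\bar B$ | $t=_Au$ | $\mathsf{box}\,(\bar t=\bar u)$ |
| | | $\Phi\Rightarrow\Psi$ | $\mathsf{box}\,(\lfloor\Phi\rfloor\Rightarrow\lfloor\Psi\rfloor)$ |

The *guard* $\mathrm{ok}(\Gamma)$ is a conjunction with one conjunct per declaration. The conjunct is $x\in\bar A$ for $x:A$, and $\lfloor\Phi\rfloor$ for $\rhd\Phi$. For $\alpha:\Pi\Xi.\,\mathsf{type}$, where $\Xi$ declares $\vec x$, it is
$$\mathsf{small}\,s_\alpha\ \wedge\ \forall\vec x.\ \mathsf{shape}(\alpha\,\vec x)=s_\alpha\wedge(\mathrm{ok}(\Xi)\Rightarrow\mathsf{wf}(\alpha\,\vec x)).$$

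Let $\vec z$ be the variables of $\Delta$, and let $\vec z\,'$ arise by priming its type variables $\alpha_1,\dots,\alpha_k$. We write $\vec z\approx\vec z\,'$ for the conjunction, over these type variables, of
$$\forall\vec x.\ \mathsf{shape}(\alpha'\,\vec x)=s_\alpha\wedge(\mathrm{ok}(\Xi)\Rightarrow\alpha\,\vec x=\alpha'\,\vec x).$$

The theory $\overline T$ has the following axioms, all universally closed. The first group includes the cases $a=o$ and $a=\mathsf{pi}$.

| Declaration | | Axiom |
|---|---|---|
| $a:\Pi\Delta.\,\mathsf{type}$ | T1 | $\mathsf{shape}(\bar a\,\vec z)=\hat a\,s_{\alpha_1}\dots s_{\alpha_k}$ |
| | T2 | $i<j\wedge\mathsf{lv}\,i\,s_1\wedge\dots\wedge\mathsf{lv}\,i\,s_k\Rightarrow\mathsf{lv}\,j\,(\hat a\,\vec s)$ |
| | T3 | $\mathrm{ok}(\Delta)\Rightarrow\mathsf{wf}(\bar a\,\vec z)$ |
| | T4 | $\mathrm{ok}(\Delta)\wedge\vec z\approx\vec z\,'\Rightarrow\bar a\,\vec z=\bar a\,\vec z\,'$ |
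| $c:\Pi\Delta.\,A$ | C1 | $\mathrm{ok}(\Delta)\Rightarrow\bar c\,\vec z\in\bar A$ |
| | C2 | $\mathrm{ok}(\Delta)\wedge\vec z\approx\vec z\,'\Rightarrow\bar c\,\vec z=\bar c\,\vec z\,'$ |
| $\rhd\,\Pi\Delta.\,\Phi$ | A | $\mathrm{ok}(\Delta)\Rightarrow\lfloor\Phi\rfloor$ |

It also states that $<$ is a strict linear order, that $\mathsf{box}$ is injective, and that the elements of $\bar o$ are exactly $\mathsf{box}\,\top$ and $\mathsf{box}\,\bot$. Finally, it contains the three *function laws*, each under the guard $\mathrm{ok}(\Delta_{\mathsf{pi}})$:

- **F1.** If $f\in\overline{\mathsf{pi}}\,\alpha\,\beta$ and $x\in\alpha$, then $\mathsf{ap}\,f\,x\in\beta\,x$.
- **F2.** If $g\,x\in\beta\,x$ for all $x\in\alpha$, then $\mathsf{lam}\,\alpha\,g\in\overline{\mathsf{pi}}\,\alpha\,\beta$, and $\mathsf{ap}\,(\mathsf{lam}\,\alpha\,g)\,x=g\,x$ for all $x\in\alpha$.
- **F3.** If $f,f'\in\overline{\mathsf{pi}}\,\alpha\,\beta$ and $\mathsf{ap}\,f\,x=\mathsf{ap}\,f'\,x$ for all $x\in\alpha$, then $f=f'$.

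In F2, $g$ ranges over all HOL functions $\mathsf{tm}\to\mathsf{tm}$.

*Example 2.* The declaration of $\mathsf{nil}$ yields $\overline{\mathsf{nil}}:\mathsf{tp}\to\mathsf{tm}$. Up to a trivial conjunct, its axiom C1 is
$$\forall\alpha.\ \mathsf{small}(\mathsf{shape}\,\alpha)\wedge\mathsf{wf}\,\alpha\Rightarrow\overline{\mathsf{nil}}\,\alpha\in\overline{\mathsf{vec}}\,\alpha\,\bar0.$$

For a view $\nu$, the theory $\mathrm{Link}_\nu$ declares the symbols of $\Sigma$ and, for each base type $a$, constants $i_a:a\to\mathsf{tm}$ and $j_a:\mathsf{tm}\to a$. We put $i_o=\mathsf{box}$, $j_o=\lambda y.\,(y=*)$ and
$$i_{A\to B}=\lambda f.\,\mathsf{lam}\,\overline{\nu A}\,(\lambda y.\,i_B(f(j_A\,y))),\qquad j_{A\to B}=\lambda y\,x.\,j_B(\mathsf{ap}\,y\,(i_A\,x)).$$
Its axioms say that $i_a$ is a bijection onto the elements of $\overline{\nu a}$ with inverse $j_a$, and that $c=j_A\,\overline{\nu c}$ for each constant $c:A$ of $\Sigma$.

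**Properties of the Translation.** Let $T$ be well-formed and let $\nu$ be a view of $\Sigma$ in $T$.

**Theorem 1 (Preservation of Judgments).** *Let $\Gamma$ have no type variables. If a judgment on the left has a derivation whose types have height at most $n$, then $\overline T,L_n,\mathrm{ok}(\Gamma)$ derives the formula on the right.*

| PDHOL | HOL |
|---|---|
| $\Gamma\vdash A\ \mathsf{type}$ | $\mathsf{wf}\,\bar A$ |
| $\Gamma\vdash t:A$ | $\bar t\in\bar A$ |
| $\Gamma\vdash\delta:\Delta$ | $\mathrm{ok}(\Delta)[\bar\delta]$ |
| $\Gamma\vdash A\equiv B$ | $\bar A=\bar B$ |
| $\Gamma\vdash\Phi$ | $\lfloor\Phi\rfloor$ |

*Moreover, for each $\Sigma$-sentence $F$ there is an $n$ with $\overline T,\mathrm{Link}_\nu,L_n\vdash F\Leftrightarrow\lfloor\nu F\rfloor$.*

**Theorem 2 (Reflection of Truth).** *Let $\Phi$ be a closed well-formed formula. If $\overline T,\mathrm{Link}_\nu,L_n\vdash\lfloor\Phi\rfloor$ for some $n$, then $T\vdash\Phi$.*

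The proofs are in Appendices A and B. Each $L_n$ thus gives a sound translation that is complete for derivations of type height at most $n$. The next theorem, proved in Appendix C, replaces all the $L_n$ by one sentence.

**Theorem 3 (Clock).** *There is a HOL sentence $\mathrm{Clock}$ over $\mathsf{clk}$ and one fresh base type $b$ such that:*

1. *Each $L_n$ has a derivation from $\mathrm{Clock}$ of size polynomial in $n$.*
2. *If $\varphi$ is a sentence in any signature without $b$ and $\mathrm{Clock}\vdash\varphi$, then $L_n\vdash\varphi$ for some $n$.*

**Theorem 4 (Elimination of Polymorphism).** *Assume the same version of (C) in PDHOL and HOL. Let $T$ be a well-formed PDHOL theory with a view $\nu$ of $\Sigma$, and let $H$ be the finite monomorphic theory $\overline T,\mathrm{Link}_\nu,\mathrm{Clock}$.*

1. *For every closed well-formed $\Phi$, we have $T\vdash\Phi$ iff $H\vdash\lfloor\Phi\rfloor$.*
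2. *For every $\Sigma$-sentence $F$, we have $T\vdash\nu F$ iff $H\vdash F$.*
3. *$\overline T$ and $\lfloor\Phi\rfloor$ have linear size, and $\mathrm{Link}_\nu$ has polynomial size. In (1) and (2), a PDHOL derivation yields a HOL derivation of size polynomial in its size and in those of the well-formedness derivations of $T$ and $\nu$.*

*Proof.* If $T\vdash\Phi$, apply Theorem 1 and Theorem 3(1). Conversely, suppose $H\vdash\lfloor\Phi\rfloor$. Then $\mathrm{Clock}$ derives the implication from the finitely many axioms of $\overline T,\mathrm{Link}_\nu$ to $\lfloor\Phi\rfloor$. This implication does not mention $b$, so some $L_n$ derives it, and Theorem 2 gives $T\vdash\Phi$.

Claim (2) follows from (1) and the last part of Theorem 1. The size bounds for theories and formulas are read off the definitions, counting identifiers as single symbols. The bound for derivations combines Theorem 3(1) with the count at the end of Appendix A. ∎

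By (2), the output of any sound monomorphizer can be added to $H$ without affecting soundness or completeness, as long as its symbols are included in the view.

## 5 Finite Axiomatization

The construction of the clock applies to any effective list of axioms. No axiom of infinity is needed.

**Theorem 5.** *Let $S$ be a recursively enumerable set of sentences of HOL with (C) over a finite signature $\Sigma$. One can compute a sentence $P$ over $\Sigma$ and one fresh base type $b$ such that:*

1. *$P$ derives every member of $S$.*
2. *If $\varphi$ is a sentence in any signature without $b$ and $P\vdash\varphi$, then $S\vdash\varphi$.*
3. *Every standard model of $S$ expands to a standard model of $P$.*

The proof is in Appendix C.

**Corollary 1.** *Take any effectively axiomatized logic and theory that include HOL with (C) over a finite signature $\Sigma$. A single HOL sentence with one new base type has exactly the same theorems over $\Sigma$.*

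*Proof.* Let $S$ be the set of these theorems. ∎

This covers PDHOL theories and also deep polymorphism, such as quantifiers over types [18]. Unlike Theorem 4, it gives neither a compositional translation nor a bound on proof size.

**Corollary 2.** *There is a single HOL sentence that derives all axioms of ZFC and separation for arbitrary HOL predicates, and whose first-order consequences in the language of set theory are exactly the theorems of ZFC.*

*Proof.* Let $S$ consist of the first-order axioms of ZFC and the higher-order separation axiom. Suppose $S$ derives a first-order sentence $\varphi$. By the reflection principle [20], ZFC proves that some $V_\lambda$ satisfies the finitely many ZFC axioms used and agrees with the universe on $\varphi$. The standard model over $V_\lambda$ satisfies higher-order separation. ZFC verifies each step of the given derivation in this model, and so it proves $\varphi$. Now apply Theorem 5. ∎

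## 6 Limits of Monomorphization

Let $T_0$ declare $\mathsf{nat}$, $0$ and $\mathsf{suc}$ with the Peano axioms, including higher-order induction, together with
$$r:\Pi\alpha.\,\mathsf{nat},\qquad\rhd\ \Pi\alpha.\ r\,\alpha=\mathsf{suc}\,(r\,(\alpha\to\alpha)).$$
Let $\nu$ keep $\mathsf{nat}$, $0$ and $\mathsf{suc}$, and map a constant $k$ to $r\,o$. Put $S_0=\{F: T_0\vdash\nu F\}$.

**Proposition 1.** *The theory $T_0$ is consistent. Moreover:*

1. *No finite HOL theory without a new base type has exactly the $\Sigma$-consequences $S_0$. In particular, no finite set of instances does.*
2. *No HOL theory that derives $S_0$ has a standard model.*
3. *Replacing $\mathrm{Clock}$ by "$<$ has no largest element" makes the translation of $T_0$ inconsistent.*

*Proof.* A derivation uses finitely many instances of the polymorphic axiom. Let $h$ exceed the heights of their types. Interpret $r\,A$ in the standard model as $\max(0,h-\mathrm{height}(A))$. This satisfies those instances. So $T_0$ is consistent, and each member of $S_0$ is true in the standard model for all sufficiently large values of $k$.

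On the other hand, $n+1$ instances of the axiom prove $k\neq n$ for the numeral $n$. This gives (2).

For (1), conjoin the axioms of such a theory and existentially quantify its new constants. The result belongs to $S_0$, so it is true for some value of $k$. But it derives $k\ne n$ for every $n$, a contradiction.

For (3), the new axiom implies every $L_n$, so the native Peano axioms hold by Theorem 1. By T1–T3, the well-formed codes of small shape are now provably closed under $\alpha\mapsto\overline{\mathsf{pi}}\,\alpha\,(\lambda x.\alpha)$. The numbers $j_{\mathsf{nat}}(\bar r\,\alpha)$ for these codes form a nonempty set in which every member is the successor of a member. This contradicts induction. ∎

Any exact finite translation of $T_0$ is therefore a consistent theory without standard models. It witnesses the incompleteness of HOL for standard semantics, which explains why a diagonal argument appears in the proof of Theorem 3.

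## 7 Conclusion and Related Work

**Summary.** With unique choice or choice on both sides, PDHOL has a sound and complete translation into finite monomorphic HOL theories. Monomorphic conjectures can be left unchanged, and proofs grow at most polynomially.

**Related Work.** Bobot and Paskevich [3] show that a sufficient finite set of instances cannot be computed in polymorphic first-order logic. They and Blanchette et al. [4] give complete first-order encodings, and our guards are in that tradition. Recent tools for higher-order and dependently typed sources use incomplete instantiation [5–7]. Our translation of terms follows set-theoretic interpretations of type theory [15,16], and the coercions $i_A,j_A$ are Leroy's [17].

Our proofs do not use the translation of [1], whose reflection theorem needs a restriction on polymorphic axioms. The axiom $\Pi\alpha.\,\exists x{:}\alpha.\,\top$ is consistent, but its translation there can be instantiated with the empty partial equivalence relation.

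Theorem 5 is a higher-order analogue of the theorem of Kleene [8] and Craig and Vaught [9] on recursively enumerable first-order theories without finite models. Their construction adds a truth predicate, to which no induction or comprehension applies. In HOL these principles apply to every new symbol. We handle this with a fixed point of the kind used for partially conservative sentences by Guaspari, Solovay and Lindström [11, Ch. 5]. Pakhomov and Visser [10] use related fixed points over possibly finite structures. Lemma 6 adapts Hintikka's reduction of type theory to second-order logic [12].

**Future Work.** We have not implemented the translation, and a bound on proof size does not bound proof search. We also give no polynomial bound for turning HOL proofs back into PDHOL proofs. Whether unique choice can be dropped remains open.

## References

1. R. Ranalter, C. Kaliszyk, F. Rabe. Polymorphism meets DHOL. arXiv:2605.00295, 2026.
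2. C. Rothgang, F. Rabe, C. Benzmüller. Theorem proving in dependently-typed higher-order logic. CADE 2023. Extended version: arXiv:2305.15382.
3. F. Bobot, A. Paskevich. Expressing polymorphic types in a many-sorted language. FroCoS 2011.
4. J. Blanchette, S. Böhme, A. Popescu, N. Smallbone. Encoding monomorphic and polymorphic types. LMCS 12(4), 2016.
5. T. Bozec, J. Blanchette. Iterative monomorphisation. FroCoS 2025.
6. Y. Qian, J. Clune, C. Barrett, J. Avigad. Lean-auto: an interface between Lean 4 and automated theorem provers. arXiv:2505.14929, 2025.
7. M. He, D. Zhang, A. Gupta. crush: extensible proof automation for Lean. arXiv:2610.40538, 2026.
8. S. C. Kleene. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. Mem. AMS 10, 1952.
9. W. Craig, R. Vaught. Finite axiomatizability using additional predicates. JSL 23, 1958.
10. F. Pakhomov, A. Visser. On a question of Krajewski's. JSL 84, 2019. arXiv:1712.01713.
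11. P. Lindström. *Aspects of Incompleteness*. Springer, 1997.
12. J. Hintikka. Reductions in the theory of types. Acta Philosophica Fennica 8, 1955.
13. P. B. Andrews. *An Introduction to Mathematical Logic and Type Theory*. 2nd ed., Kluwer, 2002.
14. J. Lambek, P. J. Scott. *Introduction to Higher Order Categorical Logic*. Cambridge University Press, 1986.
15. P. Aczel. On relating type theories and set theories. TYPES 1998.
16. A. Krauss, A. Schropp. A mechanized translation from higher-order logic to set theory. ITP 2010.
17. X. Leroy. Unboxed objects and polymorphic typing. POPL 1992.
18. T. Melham. The HOL logic extended with quantification over type variables. Formal Methods in System Design 3, 1993.
19. P. Hájek, P. Pudlák. *Metamathematics of First-Order Arithmetic*. Springer, 1993.
20. T. Jech. *Set Theory*. 3rd ed., Springer, 2003.

## A Preservation

We first isolate a lemma that is also used in Appendix C. Let $\mathcal A$ be a finite set of simple types that contains $o$ and is closed under subexpressions. A *copy* of $\mathcal A$ in a type $V$ consists of predicates $D_A$ on $V$ for $A\in\mathcal A$, and of operations $\mathsf{ap}_{A,B}$ and $\mathsf{lam}_{A,B}$ for $A\to B\in\mathcal A$. These must satisfy F1–F3, with $D_A$, $D_B$ and $D_{A\to B}$ as domain, codomain and function space.

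Suppose we are also given $i_o:o\to V$ and an element $d_c$ for each constant $c$. For a term $t$ whose subterms have types in $\mathcal A$, define $t^\flat$ like $\bar t$, using $d_c$, $\mathsf{ap}_{A,B}$, $\mathsf{lam}_{A,B}$ and $i_o$ in place of $\bar c$, $\mathsf{ap}$, $\mathsf{lam}\,\bar A$ and $\mathsf{box}$.

**Lemma 2 (in HOL).** *Given a copy, bijections $i_A:A\to D_A$ for $o$ and the base types extend uniquely to bijections for all $A\in\mathcal A$ such that*
$$i_B(f\,x)=\mathsf{ap}_{A,B}\,(i_{A\to B}f)\,(i_Ax).$$
*If $d_c=i(c)$ for each constant, and each free variable $x$ of $t^\flat$ is given the value $i(x)$, then $t^\flat=i(t)$.*

*Proof.* Put $i_{A\to B}f=\mathsf{lam}_{A,B}(i_B\circ f\circ i_A^{-1})$, with the inverse extended to $V$ by (C). By F2, this lies in $D_{A\to B}$ and satisfies the equation, which implies injectivity. By F1 and F3, each $y\in D_{A\to B}$ is the image of $\lambda x.\,i_B^{-1}(\mathsf{ap}_{A,B}\,y\,(i_Ax))$. Uniqueness follows from F3.

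The last claim is an induction on $t$. Abstraction uses F2 and F3, and equality and implication use injectivity. ∎

*Proof of Theorem 1.* The translation commutes with substitution up to $\beta$. No rule introduces a type variable, so none occurs in the derivation.

For a shape $s$, let $\hat s$ be the corresponding closed term over the constants $\hat a$. By T1 and induction on $A$, we have $\mathsf{shape}\,\bar A=\hat s$ for every type $A$ of shape $s$, whatever the values of its variables. By $L_n$, there is a chain $i_0<\dots<i_n$ in $\mathsf{clk}$. By T2 and induction on $m\le n$, we have $\mathsf{lv}\,i_m\,\hat s$ for each shape $s$ of height at most $m$. So the conditions on shapes in all required guards and in $\approx$ hold.

We now argue by induction on the derivation.

- *Substitutions and lookup.* The remaining conjuncts of $\mathrm{ok}(\Delta)[\bar\delta]$ are the induction hypotheses for the components. Lookup in $T$ then follows from T3, C1 or A. Lookup in $\Gamma$ follows from $\mathrm{ok}(\Gamma)$.
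- *Type equality.* Componentwise equal substitutions have equal term components, and their type components satisfy $\approx$. So T4 applies. Congruence for constants follows from C2 in the same way, and conversion is replacement of equals.
- *Functions.* The well-formedness premises give $\mathrm{ok}(\Delta_{\mathsf{pi}})$ for $\bar A$ and $\lambda x.\bar B$. Application uses F1. Abstraction and $\beta$ use F2. The rule $\eta$ and congruence for $\lambda$ use F1–F3.
- *Logic.* Since $\mathsf{box}$ is injective, $\lfloor t=_Au\rfloor$ is equivalent to $\bar t=\bar u$, and $\lfloor\Phi\Rightarrow\Psi\rfloor$ to $\lfloor\Phi\rfloor\Rightarrow\lfloor\Psi\rfloor$. The remaining rules for equality and implication thus become those of HOL. By F2 and F3, $\lfloor\forall x{:}A.\Phi\rfloor$ is equivalent to $\forall x\in\bar A.\,\lfloor\Phi\rfloor$. Hence $\top$ and $\bot$ translate to $\mathsf{box}\,\top$ and $\mathsf{box}\,\bot$. The typing of formulas and Boolean extensionality follow from the axiom for $\bar o$.
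- *The scheme (C).* Its translated hypothesis and (C) in HOL give a function $g:\mathsf{tm}\to\mathsf{tm}$ that selects witnesses on $\bar A$ and is $*$ elsewhere. By F2, $\mathsf{lam}\,\bar A\,g$ is the required witness.

For the last claim, let $\mathcal A$ be generated by $o$ and the types of the subterms of $F$. We apply what has just been proved to the types $\nu A$ and the terms $\nu c$. It shows that the elements of the codes $\overline{\nu A}$ form a copy of $\mathcal A$, and that $\overline{\nu c}\in\overline{\nu A}$ for $c:A$. The terms $i_A,j_A$ of $\mathrm{Link}_\nu$ are the bijections of Lemma 2 and their inverses, so $\overline{\nu c}=i_A\,c$. The lemma gives $\overline{\nu F}=F^\flat=\mathsf{box}\,F$. ∎

**Size.** We may take $n$ to be the largest height that occurs. Each case above instantiates a bounded number of axioms, assembles their hypotheses and performs the $\beta$-conversions that correspond to substitution. Done from the outside in, these conversions are polynomial in $T$ and the judgments of the rule. The facts about shapes are needed only for shapes that occur. Lemma 2 takes one step of polynomial size per type and per subterm. So the total size is polynomial.

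## B Reflection

Assume $T\nvdash\Phi$ and fix $n$. We construct a model of $\overline T,\mathrm{Link}_\nu,L_n$ in which $\lfloor\Phi\rfloor$ is false.

### B.1 Generic Types

**Lemma 3.** *For each shape $s$ there are a closed telescope $\Xi_s$ and a type $G_s$ of shape $s$ over $\Xi_s$ with the following property. In any context without type variables, every type of shape $s$ equals $G_s[\pi]$ for a substitution $\pi:\Xi_s$ that is unique up to provable equality.*

*Likewise, let $\vec s$ list shapes for the type variables of $\Delta$. There is a substitution $g:\Delta$ over a closed telescope $\Xi_{\Delta,\vec s}$ of which every $\delta:\Delta$ with these shapes is an instance, in a unique way.*

*Both claims persist when constants and axioms are added to $T$.*

*Proof.* Assume the first claim for the shapes in $\vec s$. We prove the second by induction along $\Delta$.

For a declaration $x:A$, append $x:A[g]$ to the telescope and $x$ to $g$.

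For a declaration $\alpha:\Pi\Xi.\,\mathsf{type}$ of shape $s$, let $\Xi$ declare $\vec x$ and let $\Xi_s=y_1{:}B_1,\dots,y_r{:}B_r$. Append the variables
$$f_l:\Pi\,\Xi[g].\ B_l[f_1\vec x,\dots,f_{l-1}\vec x]\qquad(l=1,\dots,r)$$
to the telescope, and append $\lambda\,\Xi[g].\,G_s[f_1\vec x,\dots,f_r\vec x]$ to $g$. To match a given type component, apply the first claim to its body under its binders, and abstract the resulting terms over $\vec x$. They are unique by extensionality.

For $s=a(\vec s)$, where $a$ has parameters $\Delta$, put $\Xi_s=\Xi_{\Delta,\vec s}$ and $G_s=a\,g$. Uniqueness holds because $a\,\delta\equiv a\,\delta'$ implies that $\delta$ and $\delta'$ are equal. Induction on height completes the proof. ∎

For example, functions between vectors of numbers have the generic type $\Pi x{:}\mathsf{vec}\,\mathsf{nat}\,m.\ \mathsf{vec}\,\mathsf{nat}\,(f\,x)$, with parameters $m$ and $f$.

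### B.2 The Term Frame

We extend $T,\rhd\neg\Phi$ in stages. List all closed expressions over $T$ and countably many fresh constants, each infinitely often. Whenever the current expression is a well-formed formula, add it or its negation, keeping the theory consistent. When adding $\exists x{:}A.\Psi$, also add a fresh constant $c:A$ and the axiom $\Psi[c]$.

From now on, derivability refers to the union of the stages. It decides every closed formula and has witnesses for existential formulas. So a formula over a telescope is derivable iff all its closed instances are.

For a closed telescope $\Xi$, let $[\Xi]$ be the set of its closed substitutions modulo provable equality. Take these sets as sorts, and take the relations defined by formulas as basic relations. These include equality, expressed by a dependent conjunction of equations. They are closed under parameters, Boolean operations and quantification, so they are all the definable relations. By extensionality, $[p:\Pi\Xi.\,o]$ is a power sort of $[\Xi]$. Since $[\Xi]\times[\Xi']=[\Xi,\Xi']$, we have a frame.

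In the version with choice, the inhabited type $\Pi\Xi.\,o$ has a choice function. Then so does $[\Xi]$, which embeds in it by singletons. So Lemma 1 applies in both versions. We need three further facts.

**(i)** *Every internal map $[\Xi]\to[\Xi']$ is induced by a substitution.* Construct its components from left to right. Given the earlier ones, the graph of the map determines the next one uniquely for all values of $\Xi$. Apply (C) once for each variable of $\Xi$, innermost first. Extensionality preserves uniqueness at each step. Then take a closed witness and apply it to the variables of $\Xi$.

**(ii)** Let $\mathrm{Ty}_s$ be the set of classes $[A]$ of closed types of shape $s$. Let $\mathrm{Tm}_s$ be the set of classes of closed typed terms $t:A$ with $A$ of shape $s$. By Lemma 3, these are in bijection with $[\Xi_s]$ and $[\Xi_s,x:G_s]$, so they are internal sets. Writing a type over $\Xi$ as $G_s[\pi]$ has two consequences:

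- For a type or term over $\Xi$, the map from $[\Xi]$ to its closed instances is internal.
- Two types over $\Xi$ of the same shape are equal if all their closed instances are.

**(iii)** We define the *value* $\|t\|$ of a closed term $t:A$ by recursion on the shape of $A$. If $A$ is not a function type, $\|t\|$ is the class of $t:A$, regarded as an atom. If $A=\Pi x{:}B.C$, it is the set-theoretic function $\|u\|\mapsto\|t\,u\|$ on the values of the closed terms $u:B$. By induction and extensionality, terms of the same type have the same value iff they are provably equal. We write $\|A\|$ for the set of values of type $A$.

Application is an internal relation on the sets $\mathrm{Tm}_s$. This follows from (ii) for the term $f\,x$ over $\Xi_s,f:G_s,x:B$, where $G_s=\Pi x{:}B.C$. Equality of values is then an internal relation on each $\mathrm{Tm}_s\times\mathrm{Tm}_{s'}$, by induction on height. Indeed, equality of two graphs is first-order definable from application and equality of values of lower height.

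### B.3 The Model

Fix well-formedness derivations of $T$, $\Delta_{\mathsf{pi}}$, $\Phi$ and $\nu$. Choose $M>n$ such that every type in them has height at most $M$ whenever its type variables are instantiated with heights at most $n$. Interpret the base types by the following internal sets.

- $\mathsf{clk}$ is $\{0,\dots,n\}$ with its usual order.
- $\mathsf{shp}$ consists of the shapes of height at most $M$ and an element $\infty$. The constant $\hat a$ forms shapes, and returns $\infty$ if an argument is $\infty$ or the height would exceed $M$. The relation $\mathsf{lv}\,i\,s$ holds iff $s$ is a shape of height at most $i$.
- $\mathsf{tp}$ is the disjoint union of the $\mathrm{Ty}_s$ of height at most $M$, with one *dummy* for each element of $\mathsf{shp}$. The function $\mathsf{shape}$ is the evident one, and $\mathsf{wf}$ holds exactly of the non-dummies.
- $\mathsf{tm}$ is the set of values of types of height at most $M$. It is internal by (iii).

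The elements of $[A]$ are $\|A\|$, and dummies have no elements. The function $\mathsf{box}$ returns $\|\top\|$ or $\|\bot\|$. We let $\mathsf{ap}\,f\,x$ be $f(x)$ if this is defined. We let $\mathsf{lam}\,[A]\,g$ be the restriction of $g$ to $\|A\|$ if this belongs to $\mathsf{tm}$. In all other cases both return $*$. These operations are internal by (ii) and (iii).

A closed substitution $\gamma$ *fits* if the types of its term components, and the binder types and bodies of its type components, have height at most $M$. A tuple $\vec z$ of elements of the model *represents* $\gamma$ if $\gamma$ fits and the following hold:

- The entry for a term component $t$ is $\|t\|$.
- The entry $z$ for a type component $\lambda\Xi.B$ takes only values with the shape of $B$, and $z\,\|\xi\|=[B[\xi]]$ for all closed $\xi:\Xi$.

A tuple represents at most one $\delta:\Delta$ up to equality, by (ii), (iii) and induction along $\Delta$.

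If $\vec z$ represents $\delta$, we put $\bar a\,\vec z=[a\,\delta]$ and $\bar c\,\vec z=\|c\,\delta\|$, provided that the type concerned has height at most $M$. Otherwise $\bar a\,\vec z$ is the dummy of the shape prescribed by T1, and $\bar c\,\vec z=*$.

These functions are internal. Only finitely many lists of shapes $\vec s$ fit. For each of them, Lemma 3 parametrizes $\delta$ by $[\Xi_{\Delta,\vec s}]$, and representation is first-order definable by (ii). Lemma 1 now yields a model. By construction it satisfies $L_n$, T1, T2 and the axioms for $<$, $\mathsf{box}$ and $\bar o$.

### B.4 Verification

Call a closed substitution *small* if its type components have height at most $n$.

**Lemma 4.** *Let $\Gamma\vdash A\ \mathsf{type}$, $\Gamma\vdash t:A$ or $\Gamma\vdash\delta:\Delta$ occur in one of the fixed derivations, and let $\vec z$ represent a small $\gamma:\Gamma$. At $\vec z$, respectively, $\bar A$ evaluates to $[A[\gamma]]$, $\bar t$ evaluates to $\|t[\gamma]\|$, and $\bar\delta$ evaluates to a tuple that represents $\delta[\gamma]$.*

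*Proof.* We use induction on the formation and typing rules. By the choice of $M$, no height bound is exceeded.

Variables are covered by the definition of representation, and symbols by the definitions of $\bar a$ and $\bar c$. For a component $\lambda\Xi.B$, apply the induction hypothesis to each closed extension $(\gamma,\xi)$. Its shape is correct at all arguments, by T1 and because the entries for type variables have constant shape.

Application is immediate. For abstraction, the induction hypothesis shows that $\lambda x.\bar t$, restricted to $\|A[\gamma]\|$, is the function $\|u\|\mapsto\|t[\gamma,u]\|$. By $\beta$, this is the value of $(\lambda x{:}A.t)[\gamma]$. Equality follows from (iii). Conversion changes neither the class of a type nor the value of a term.

Consider finally $\Psi\Rightarrow\Psi'$. If $\Psi[\gamma]$ is refutable, both sides are $\|\top\|$. Otherwise $(\gamma,\checkmark)$ is a substitution for $\Gamma,\rhd\Psi$, and the induction hypothesis applies to $\Psi'$. ∎

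**Lemma 5.** *Let $\Delta$ be $\Delta_{\mathsf{pi}}$ or a parameter list of $T$. Every tuple that satisfies $\mathrm{ok}(\Delta)$ represents a small closed $\delta:\Delta$.*

*Proof.* We construct $\delta$ along $\Delta$. For $x:A$, the guard and Lemma 4 put the entry in $\|A[\delta]\|$, so it is the value of a closed term of that type.

For $\alpha:\Pi\Xi.\,\mathsf{type}$, the entry $z$ has a constant shape $s$ of height at most $n$. By Lemma 4, the values of each closed $\xi:\Xi[\delta]$ satisfy $\mathrm{ok}(\Xi)$. So $\xi\mapsto z\,\|\xi\|$ is an internal map from $[\Xi[\delta]]$ to $\mathrm{Ty}_s\cong[\Xi_s]$. By (i), it is induced by a substitution $\pi$. Then $z$ represents $\lambda\,\Xi[\delta].\,G_s[\pi]$. ∎

*Proof of Theorem 2.* Suppose $\vec z$ satisfies $\mathrm{ok}(\Delta)$, and let it represent $\delta$ as in Lemma 5. Axiom T3 holds because $a\,\delta$ has height at most $n+1\le M$. Axioms C1 and A hold by Lemma 4 and the instance of the declaration at $\delta$. If $\vec z\approx\vec z\,'$, then $\vec z\,'$ also represents $\delta$, which gives T4 and C2.

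For the function laws, $\alpha$ and $\beta$ represent some $A$ and $\lambda x{:}A.B$. Laws F1 and F3 hold by the definition of values. In F2, the function $g$ determines an internal section of the projection $[x:A,y:B]\to[x:A]$. By (i) and conversion, this section is induced by a term $t:B$ over $x:A$. The restriction of $g$ to $\|A\|$ is then $\|\lambda x{:}A.t\|$, which gives F2.

Interpret each base type $a$ of $\Sigma$ by the nonempty internal set $\|\nu a\|$. Let $i_a$ be the inclusion and $j_a$ a retraction. Interpret each constant of $\Sigma$ by the right side of its linking equation. This satisfies $\mathrm{Link}_\nu$.

Finally, $\neg\Phi$ is derivable in the extended theory, so $\lfloor\Phi\rfloor$ is false by Lemma 4. ∎

## C Finite Axiomatization

Fix a finite signature $\Sigma$ and a fresh base type $b$. For a finite set $\mathcal T$ of types closed under subexpressions, a *$\mathcal T$-term* is a term over $\Sigma,b$ all of whose subterms have types in $\mathcal T$.

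### C.1 Reducing the Order

**Lemma 6.** *There are a finite set $\mathcal T$ and a computable map $\psi\mapsto\psi^\dagger$ from sentences in any extension of $\Sigma$ without $b$ to $\mathcal T$-sentences, such that:*

*(a) If $\psi$ holds in a model, then $\psi^\dagger$ holds whenever $b$ is interpreted by an internal set into which certain finitely many domains inject internally.*

*(b) Every model over $\Sigma,b$ of $\psi^\dagger$ expands to a model of $\psi$. In particular, $\psi^\dagger$ implies $\psi$ if $\psi$ is over $\Sigma$.*

*Proof.* Let $\mathcal A_0$ be the closure under subexpressions of $o$, the base types of $\Sigma$ and the types of its constants. Let $\mathcal A$ be generated by $\mathcal A_0$ and the types of the subterms of $\psi$. The sentence $\psi^\dagger$ asserts that there exist

- a copy of $\mathcal A$ in $b$ with all $D_A$ nonempty,
- bijections $i_A:A\to D_A$ for $A\in\mathcal A_0$ that commute with application, and
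- elements $d_c\in D_A$ for the constants $c:A$ of $\psi$, with $d_c=i_A\,c$ for those in $\Sigma$,

such that $\psi^\flat=i_o\top$.

Its variables have the types $b$, $b\to o$, $b\to b$, $b\to b\to b$ and $(b\to b)\to b$, or the types $A$ and $A\to b$ for $A\in\mathcal A_0$. Unfolding the quantifiers and connectives adds only finitely many further types. So $\mathcal T$ does not depend on $\psi$.

For (a), transport the domains of the types in $\mathcal A$ into $b$ and apply Lemma 2. For (b), use Lemma 1 to interpret each new base type $a$ by $D_a$, with $i_a$ the inclusion. Lemma 2 extends the bijections to $\mathcal A$, and by uniqueness they agree with the given ones on $\mathcal A_0$. Interpret each new constant $c$ by $i^{-1}(d_c)$. Then $i_o\psi=\psi^\flat=i_o\top$. ∎

### C.2 Truth Without Infinity

A *segment* $N$ is a subset of $b$ with the following structure. It has a linear order with a least element, in which every element other than a largest one has an immediate successor. It also has ternary relations for addition and multiplication that obey the recursion equations wherever the successors exist. For example, $\mathrm{Add}(x,y+1,z)$ holds iff $z$ is the successor of some $w$ with $\mathrm{Add}(x,y,w)$. Being a segment is a HOL formula.

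In any model, the elements reached by finitely many successor steps form an initial part of $N$, which we identify with natural numbers. Either $N=\{0,\dots,m\}$ for some $m\in\mathbb N$, or $N$ contains all natural numbers.

A formula of this relational arithmetic is *bounded* if each of its quantifiers is bounded by a variable. On natural numbers in $N$, a bounded formula has its usual truth value. Every recursively enumerable set has the form $\{y:\exists z.\,\pi(y,z)\}$, with a bounded $\pi$ computable from a program for the set [19]. We may require $z$ to exceed the running time on $y$.

Code $\mathcal T$-terms by the pairing $\langle x,y\rangle=(x+y)^2+x+1$, with tags for the constructor and the types. The parts of a term then have smaller codes, and decomposing a code is a bounded formula.

**Lemma 7.** *There is a formula $\mathrm{Tr}_N(y)$ with the following property. In any model, if a segment $N$ contains the code $\ulcorner\chi\urcorner$ of a $\mathcal T$-sentence $\chi$, then $\mathrm{Tr}_N(\ulcorner\chi\urcorner)$ holds iff $\chi$ holds.*

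*Proof.* An assignment $\rho$ is a tuple of functions $b\to B$, one for each $B\in\mathcal T$. Assignments can be updated at a point, by (C). Define relations $\mathrm{Val}_A(y,\rho,x)$ for $A\in\mathcal T$ as the least family closed under the evaluation clauses for variables, constants, application, abstraction, equality and implication. For example, the code of $\lambda v.t$ has value $f$ under $\rho$ if the code of $t$ has value $f\,x$ under $\rho[v\mapsto x]$ for all $x$.

There are finitely many clauses, and all are positive. So the family is definable in HOL and is a fixed point of the clauses. Now argue by external induction on a term whose code is in $N$. Its code is related by $\mathrm{Val}$ to exactly its value. Put $\mathrm{Tr}_N(y)=\exists\rho.\,\mathrm{Val}_o(y,\rho,\top)$. ∎

### C.3 The Fixed Point

*Proof of Theorem 5.* Let the bounded formula $\sigma(y,z)$ enumerate the codes of the sentences $s^\dagger$ for $s\in S$. Let $\pi_e(y,z)$ enumerate the set $W_e$ accepted by program $e$. Put
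$$\mathrm{Ax}(N)\ =\ \forall y,z\in N.\ \sigma(y,z)\Rightarrow\mathrm{Tr}_N(y).$$
Let $P_e$ assert that there is a segment $N$ such that
$$\mathrm{Ax}(N)\ \wedge\ \big(N\text{ has no largest element}\ \vee\ \exists y,z\in N.\ \pi_e(y,z)\wedge\mathrm{Tr}_N(y)\big).$$

For $y\in\mathbb N$, let $R_y$ say that no segment $N$ contains the number $y$ and satisfies $\mathrm{Tr}_N(y)$. By the recursion theorem, there is a program $e$ that, on input $y$, searches for a derivation of $R_y$ from $P_e$, writes it out and accepts. Put $P=P_e$. Then
$$y\in W_e\quad\text{iff}\quad P\vdash R_y.$$

(1) Take a model of $P$ and a witnessing segment $N$. Suppose $N=\{0,\dots,m\}$ with $m\in\mathbb N$. Then $\pi_e(y,z)$ and $\mathrm{Tr}_N(y)$ hold for some $y,z\le m$. The first gives $y\in W_e$, so $R_y$ holds in the model, contradicting the second.

Hence $N$ contains all natural numbers. By $\mathrm{Ax}(N)$ and Lemma 7, $s^\dagger$ holds for every $s\in S$. By Lemma 6(b), so does $s$. Completeness gives $P\vdash s$.

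(2) Suppose $P\vdash\varphi$, where $\varphi$ does not mention $b$. Put $\chi=(\neg\varphi)^\dagger$ and $y_0=\ulcorner\chi\urcorner$. No model of $P$ satisfies $\chi$, since by Lemma 6(b) it would expand to a model of $P$ and $\neg\varphi$. By Lemma 7 and completeness, $P\vdash R_{y_0}$. So $\pi_e(y_0,z_0)$ holds for some $z_0$.

Let $m=\max(y_0,z_0)$. For each $y\le m$ enumerated by $\sigma$, choose an $s\in S$ with $y=\ulcorner s^\dagger\urcorner$. Let $S'$ be the finite set of these sentences.

Suppose $S',\neg\varphi$ has a model. Interpret $b$ as the disjoint union of $\{0,\dots,m\}$ and the finitely many domains that Lemma 6(a) requires for these sentences. Then $\chi$ holds, and so does $s^\dagger$ for each $s\in S'$. By Lemma 7, the segment $\{0,\dots,m\}$ witnesses $P$. Since $P\vdash\varphi$, this is a contradiction. Hence $S'\vdash\varphi$.

(3) Given a standard model of $S$, interpret $b$ as the disjoint union of $\mathbb N$ and all its domains. By Lemmas 6(a) and 7, the segment $\mathbb N$ witnesses $P$. ∎

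*Proof of Theorem 3.* Repeat the construction for $\Sigma=\{\mathsf{clk}\}$, with $\mathrm{Ax}(N)$ replaced by "$N$ injects into $\mathsf{clk}$". Call the resulting sentence $\mathrm{Clock}$. The argument for (2) goes through with $S'=\{L_m\}$.

To derive $L_n$, take a witnessing segment and name its elements $0,1,\dots$ in turn. Either we reach the element $n$, and the injection gives $L_n$, or $N=\{0,\dots,m\}$ for some $m<n$.

In the second case, the tables of addition and multiplication have derivations of size polynomial in $m$. So do the truth values of the fixed formula $\pi_e(y,z)$ for all $y,z\le m$. For each true instance, program $e$ has written out a derivation of $R_y$ from $\mathrm{Clock}$ within $z\le m$ steps. Inserting these derivations refutes the case. There are $n$ cases, so the total size is polynomial in $n$. ∎
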